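# A Sharp Tractability Threshold for Time-Consistent Multistage Distributionally Robust Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The complexity of approximating time-consistent multistage distributionally robust linear programs is classified in terms of the ambiguity set. The programs have uncertain right-hand sides, complete recourse and bounded level sets. One fixed, finitely supported ambiguity set $\mathcal P$ is used at every node of the scenario tree, while the horizon and the state dimension are part of the input. The task is to find a policy and an upper bound on its worst-case cost that exceeds by at most $\epsilon$ the optimal value for a more conservative set $\mathcal P'$. If no single member of $\mathcal P'$ dominates all of $\mathcal P$ in the convex order, the task is NP-hard. If one does so with a fixed slack, a randomized algorithm solves it in time quasi-polynomial in the input size, a condition parameter and $1/\epsilon$. Every centered ambiguity set therefore has an exact threshold for dilation of the noise, with hardness below it and quasi-polynomial solvability above it. The threshold is finite precisely when the set fixes the mean. It is computed in closed form for two families of moment ambiguity sets.

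**Keywords** multistage stochastic programming · distributionally robust · time consistency · convex order · hardness of approximation

**Mathematics Subject Classification** 90C15 · 90C47 · 68Q17

## 1 Introduction

In multistage stochastic programming, decisions alternate with observations of a random process. When the distribution of the process is only partly known, one may guard against the worst member of an ambiguity set. If this is done separately at each node of the scenario tree, the model is time consistent in the sense of Shapiro [1]. For linear programs with uncertain right-hand sides it reads

$$\min_{\substack{A_1x_1=b_1\\x_1\ge0}}c_1^\top x_1+\sup_{P_2\in\mathcal P}\mathbb E\Big[\min_{\substack{B_2x_1+A_2x_2=b_2+H_2\xi_2\\x_2\ge0}}c_2^\top x_2+\cdots+\sup_{P_T\in\mathcal P}\mathbb E\big[\min_{\substack{B_Tx_{T-1}+A_Tx_T=b_T+H_T\xi_T\\x_T\ge0}}c_T^\top x_T\big]\Big].\tag{1}$$

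Here $\xi_t$ takes finitely many values, and its distribution $P_t$ may depend on the history. We denote the optimal value by $V(\mathcal P)$.

Yu, Sun and Wang [2] proved the convergence of a nested Benders method for such models, with the moment ambiguity sets of Delage and Ye [3] at the nodes. Each of their iterations visits the whole tree, whose size is exponential in $T$. They named the construction of an upper bound as the main obstacle to a large-scale method. They also preferred moment constraints to Wasserstein and $\phi$-divergence balls on modeling grounds, while expecting their method to extend to most ambiguity sets. This raises a basic question. *For which ambiguity sets can a good upper bound be computed without going through the tree, and how good can it be?*

Two lines of research bear on this question.

The first concerns algorithms. Dual dynamic programming [4] has been equipped with deterministic upper bounds [5, 6] and, for some risk measures, with statistical ones [7]. Its iteration bounds grow exponentially with the state dimension [8, 9, 10]. A recent dimension-free bound for deterministic problems is doubly exponential in $T$ [11]. Affine policies are optimal under special structure [12, 13]. Bounds based on an extremal distribution are classical when the ambiguity set has a greatest element in the convex order [14, 15].

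The second concerns hardness. Two-stage stochastic programs are #P-hard at high accuracy [16, 17]. Two-stage programs with moment ambiguity on a right-hand side of growing dimension are NP-hard [18], and some robust covering problems are hard to approximate [19]. These results treat particular models. To our knowledge, no criterion was known that tells, for a given ambiguity set, how well (1) can be approximated.

We measure approximation by conservativeness, as is customary in robust optimization [20]. Let $\mathcal P'$ be a more conservative ambiguity set, obtained for example by increasing a variance bound or by dilating the noise. We ask for a policy and a number $U$ with

$$\text{worst-case cost of the policy under }\mathcal P\ \le\ U\ \le\ V(\mathcal P')+\epsilon .\tag{2}$$

Such a pair exists if each member of $\mathcal P$ is dominated in the convex order by some member of $\mathcal P'$. We show that it can be *found* efficiently essentially when the two quantifiers can be exchanged.

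Our results concern fixed, finitely supported, closed convex sets $\mathcal P$ and $\mathcal P'$, where $\mathcal P$ contains a distribution with mean zero. The instances have complete recourse and bounded level sets, quantified by a size and condition parameter $\kappa$ (Assumption 1). There are three results.

1. If one member of $\mathcal P'$ dominates all of $\mathcal P$ with some slack, a randomized algorithm achieves (2) in time $(\kappa/\epsilon)^{O(\log T)}$, up to polynomial factors (Theorem 10).
2. If no member of $\mathcal P'$ dominates all of $\mathcal P$, then finding $U$ alone, or the first decision alone, is NP-hard for a constant $\epsilon$ and $\kappa\le T^{O(1)}$. Under the exponential time hypothesis it cannot be done in time $\exp(O(T^{1-c}))$ for any $c>0$ (Theorem 15).
3. Hence every $\mathcal P$ has an exact threshold $\rho(\mathcal P)$ for dilation of the noise, determined by a single stage (Theorem 16). It is finite if and only if $\mathcal P$ fixes the mean. If the mean is ambiguous, the problem is NP-hard for every choice of $\mathcal P'$.

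The last statement separates exact first-moment constraints from Wasserstein balls, $\phi$-divergence balls and nested conditional value-at-risk. It also shows that the tolerance on the mean allowed in [2, 3] changes the complexity of the model. The behavior exactly at the threshold is left open.

Several of our tools are borrowed. Polynomial decision rules are studied in [21], and the repair of sign constraints is the deflection of [22]. Smoothing followed by low-degree truncation is standard in discrete Fourier analysis [23, 24]. Our reduction starts from label cover [25] and hashes labels in the spirit of Feige's partition systems [26]. A classification in which every failure of one relaxation becomes a hardness result follows the example of Raghavendra [27], although we need no unique games assumption. The new elements are the convex-order criterion, a reduction that applies whenever it fails, and an online step that protects a decision rule against all of $\mathcal P$ whenever it holds with slack.

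Section 2 formulates the problem and presents the algorithm, which is analyzed in Section 3. Section 4 proves the hardness result. Section 5 derives the threshold and evaluates it for moment constraints, and Section 6 concludes.

## 2 Problem Formulation and the Approximation Method

An *ambiguity set* is a nonempty closed convex set $\mathcal P$ of distributions on a finite set $\Omega\subset\mathbb Q^m$, such that each point of $\Omega$ has positive probability under some member. It is *centered* if some member has mean zero, so that $b_t$ is the nominal right-hand side. Ambiguity sets are fixed throughout, and the constants in $O(\cdot)$ may depend on them.

Let $T\ge2$, $\xi_1=0$ and $x=(x_1,\dots,x_T)\in\mathbb R^N$. We write the constraints of (1) as $Ax=b+H\xi$, $x\ge0$. A *policy* is a nonanticipative map $\xi\mapsto x$ that satisfies them in every scenario. Its worst-case cost $J_{\mathcal P}(x)$ is the supremum of $\mathbb E[c^\top x]$ over all processes whose conditional distributions belong to $\mathcal P$. The least worst-case cost is $V(\mathcal P)$.

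**Assumption 1** *An instance consists of rational data and an integer $\kappa$ with the following properties.*

*(i) The numbers $T$ and $N$, the number of rows of $A$, and the absolute values of all entries of $A,H,b,c$ are at most $\kappa$.*

*(ii) For each $t$ and each vector $r$ that vanishes outside the rows of stage $t$, there is $y\ge0$ with $Ay=r$, $y_1=\cdots=y_{t-1}=0$ and $\|y\|_1\le\kappa\|r\|_1$.*

*(iii) $\|x\|_1\le\kappa\big(\max\{c^\top x,0\}+\|Ax\|_1\big)$ for all $x\ge0$.*

Condition (ii) is complete recourse. It holds if every row has penalized slack and surplus variables. Condition (iii) bounds the level sets, and holds for instance if all costs are at least $1/\kappa$. It implies $c^\top x\ge-\kappa^2\|Ax\|_1$ for $x\ge0$. Thus the functions in the dynamic programming equations

$$Q_t(x_{t-1},\xi_t)=\min\Big\{c_t^\top x_t+\max_{P\in\mathcal P}\mathbb E_PQ_{t+1}(x_t,\cdot):\ B_tx_{t-1}+A_tx_t=b_t+H_t\xi_t,\ x_t\ge0\Big\},\tag{3}$$

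where $Q_{T+1}\equiv0$, are finite and jointly convex, with $\xi_t$ ranging over $\mathbb R^m$.

For finitely supported distributions, $p\le_{cx}q$ means that $\mathbb E_pf\le\mathbb E_qf$ for all convex $f:\mathbb R^m\to\mathbb R$. This forces $p$ and $q$ to have the same mean. Let $D_\lambda p$ be the distribution of $\lambda\xi$ for $\xi\sim p$, and let $R_\theta p=\theta p+(1-\theta)\delta_0$. Both operations preserve the convex order.

**Definition 2** *A distribution $q$ dominates $\mathcal P$ if $P\le_{cx}q$ for all $P\in\mathcal P$. It strictly dominates $\mathcal P$ if $R_\theta q$ dominates $\mathcal P$ for some $\theta\in(0,1)$. An ambiguity set $\mathcal P'$ is a relaxation of $\mathcal P$ if for each $P\in\mathcal P$ there is $q\in\mathcal P'$ with $P\le_{cx}q$.*

**Lemma 3** *Let $0<\theta<1$.*

*(i) $D_\theta p\le_{cx}R_\theta p$.*

*(ii) If $p$ and $q$ have mean zero and $\theta p\le q$ pointwise, then $R_\theta p\le_{cx}q$.*

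*(iii) If $\mathcal P'$ is a relaxation of $\mathcal P$, then $V(\mathcal P)\le V(\mathcal P')$.*

*Proof* Part (i) is the inequality $f(\theta z)\le\theta f(z)+(1-\theta)f(0)$. For (ii), write $q=\theta p+(1-\theta)p'$. The distribution $p'$ has mean zero, so $\delta_0\le_{cx}p'$. Part (iii) follows from (3) by backward induction, because $Q_{t+1}(x_t,\cdot)$ is convex. □

For a relaxation $\mathcal P'$ of $\mathcal P$, we denote by $\mathrm{Approx}(\mathcal P,\mathcal P')$ the following task. Given an instance satisfying Assumption 1 and a rational $\epsilon\in(0,1)$, find a policy $x$ and a number $U$ with

$$J_{\mathcal P}(x)\le U\le V(\mathcal P')+\epsilon.$$

The policy is delivered as a procedure that computes $x_t$ from $\xi_2,\dots,\xi_t$.

Until the end of Section 3, we suppose that $\mathcal P$ is centered and is strictly dominated by a member of $\mathcal P'$. We first replace that member by a rational distribution.

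**Lemma 4** *There are a rational $\theta\in(0,1)$ and a rational distribution $q$ with mean zero and $q(0)>0$, such that $R_\theta q$ dominates $\mathcal P$ and $V(\{q\})\le V(\mathcal P')$ for every instance.*

*Proof* Let $R_{\theta'}q'$ dominate $\mathcal P$, with $q'\in\mathcal P'$. Then $q'$ has mean zero. Choose a rational $\beta<1$ with $\theta'<\beta^2$. The mean-zero distributions on the support of $q'$ form a rational polytope, so one of them, say $p$, is rational and satisfies $\beta q'\le p\le q'/\beta$.

Put $q=R_\beta p$. Lemma 3(ii) gives $q\le_{cx}q'$ and $R_\beta q'\le_{cx}p$. The first relation gives $V(\{q\})\le V(\mathcal P')$. The second gives

$$R_{\theta'}q'\le_{cx}R_{\theta'/\beta}\,p=R_{\theta'/\beta^2}\,q\le_{cx}R_\theta q$$

for any rational $\theta\in[\theta'/\beta^2,1)$. □

Fix such $q$ and $\theta$. Put $\pi=R_\theta q$, and let $Z$ be the common support of $q$ and $\pi$. Testing the convex order with the distance to $\operatorname{conv}Z$ shows that $\Omega\subset\operatorname{conv}Z$.

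**Lemma 5** *There is an integer $M=O(\kappa^6)$, depending only on $\kappa$ and $Z$, such that the stochastic program with ambiguity set $\{q\}$ has an optimal policy $x^*$ with $\|x^*\|_1\le M$ in every scenario.*

*Proof* Let $x^*$ attain the minima in (3) for the set $\{q\}$. Apply Assumption 1(ii) with $r=H_t(z'-z)$ and add the resulting vector to a continuation. This gives

$$|Q_t(x_{t-1},z)-Q_t(x_{t-1},z')|\le\kappa^4\|z-z'\|_1.$$

The quantity $\sum_{s<t}c_s^\top x_s^*+Q_t(x^*_{t-1},z_t)$ therefore changes by $O(\kappa^4)$ at each stage. It starts at $V(\{q\})$ and ends at $c^\top x^*$. Applying Assumption 1(ii) to $b_t+H_tz_t$ at every stage shows that $V(\{q\})\le O(\kappa^4)$. Hence $c^\top x^*\le O(\kappa^5)$ in every scenario, and Assumption 1(iii) completes the proof. □

Next we show how to repair sign constraints. Let coordinate $i$ belong to stage $t$. Apply Assumption 1(ii) to the two nonzero blocks of $-Ae_i$ and add $e_i$. This gives a vector $y^i\ge e_i$ that vanishes before stage $t$, with $Ay^i=0$ and $c^\top y^i\le L:=2\kappa^4$. Such a vector can be found by linear programming. Write $u^-=\max\{-u,0\}$. If $x$ is nonanticipative and satisfies $Ax=b+H\xi$, then

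$$\hat x=x+\sum_{i=1}^N(x^{(i)})^-\,y^i\quad\text{is a policy, and}\quad c^\top\hat x\le\Psi(x):=c^\top x+L\|x^-\|_1,\tag{4}$$

where $x^{(i)}$ is the $i$th coordinate. The function $\Psi$ is convex and piecewise linear.

The algorithm uses the following parameters, where $\omega\in(0,1)$ is the allowed failure probability. Let $\eta=\epsilon/(4T)$, and let $k$ be the least positive integer with $LNM\theta^{k/2}\le\eta$. Put

$$d=(|Z|T)^k,\qquad C=(4T)^kM,\qquad G=(\kappa+L)Nd^2C,$$

$$n_s=\Big\lceil\frac{8G^2}{\eta^2}\Big(Nd\ln\big(1+8dCG/\eta\big)+\ln(2/\omega)\Big)\Big\rceil .$$

A *rule of degree $k$* is a map of $z=(z_2,\dots,z_T)\in Z^{T-1}$ of the form

$$X(z)=\sum_{\substack{I\subseteq\{2,\dots,T\}\\|I|\le k}}\ \sum_{a\in(Z\setminus\{0\})^I}X_{I,a}\prod_{t\in I}\mathbf 1\{z_t=a_t\},\qquad X_{I,a}\in\mathbb R^N.\tag{5}$$

The products in (5) are linearly independent, and there are at most $d$ of them. They span every function that depends on at most $k$ of the $z_t$. We call the rule *admissible* if

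- all its coefficients lie in $[-C,C]$;
- the stage-$t$ block of $X_{I,a}$ vanishes unless $I\subseteq\{2,\dots,t\}$;
- $AX(z)=b+Hz$ for all $z$.

By linear independence, the last requirement is a system of linear equations in the coefficients.

An argument $z_t$ of $X$ may be replaced by a distribution $w_t$ on $Z$, by substituting $w_t(a_t)$ for $\mathbf 1\{z_t=a_t\}$. This amounts to averaging over $z_t\sim w_t$. If $X$ is admissible and each $w_t$ has mean $\xi_t$, then

$$AX(w_2,\dots,w_T)=b+H\xi.\tag{6}$$

Let $\Delta(\xi)$ be the polytope of distributions on $Z$ with mean $\xi$. For $\xi\in\Omega$, choose a finite set $W(\xi)\subset\Delta(\xi)$ that comes within $\ell_1$-distance $\eta/G$ of every point of $\Delta(\xi)$. Convex combinations of the vertices with weights on a grid give such a set, with $(G/\eta)^{O(1)}$ rational points.

**Algorithm 1** The Dominating Distribution Algorithm

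**Initialization:** *Draw $n_s$ independent paths from $\pi^{\otimes(T-1)}$. Let $\hat{\mathbb E}$ denote the average over these paths.*

**Offline Step:** *Minimize $\hat{\mathbb E}\,\Psi(X(z))$ over the admissible rules, which is a linear program. Let $X$ be a solution and $\hat U$ the optimal value. Return $U=\hat U+3T\eta$.*

**Online Step:** *At stage $t\ge2$, after observing $\xi_t$, choose $w_t\in W(\xi_t)$ to minimize*
$$\hat{\mathbb E}\,\Psi\big(X(w_2,\dots,w_t,z_{t+1},\dots,z_T)\big).$$

**Decision:** *At each stage $t\ge1$, implement the stage-$t$ block of the vector $\hat x$ obtained by applying (4) to $X(w_2,\dots,w_T)$. This block depends only on $w_2,\dots,w_t$.*

By (4) and (6), the decisions form a policy whatever the sample is. The offline step optimizes against the single distribution $\pi$. The online step represents each observation as an average of points of $Z$, and it does so without knowing which member of $\mathcal P$ is in force.

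## 3 Analysis of the Approximation Method

We show in turn that a good admissible rule exists, that the sample is accurate, and that the online step transfers the cost under $\pi$ to all of $\mathcal P$. The first step uses the orthogonal decomposition on product spaces.

**Lemma 6** *([23], Chapter 8) Let $z_2,\dots,z_T$ be independent and finitely supported. Every function $f(z)$ has a unique decomposition $f=\sum_If_I$ in which $f_I$ depends only on $(z_t)_{t\in I}$ and has mean zero in each of these variables separately. The components are orthogonal in $L^2$, and*
$$f_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E[f\mid z_t,\ t\in I'].$$

**Lemma 7** *There is an admissible rule $X^\circ$ with $\mathbb E_\pi\Psi(X^\circ)\le V(\{q\})+\eta$, where $\mathbb E_\pi$ refers to independent $z_t\sim\pi$.*

*Proof* For a function $f$ on $Z$, define

$$Kf(a)=f(a)\quad(a\ne0),\qquad Kf(0)=\frac{\theta q(0)f(0)+(1-\theta)\mathbb E_qf}{\pi(0)}.$$

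The operator $K$ takes averages, and $\mathbb E_\pi Kf=\mathbb E_qf$. It fixes affine functions because $q$ has mean zero. If $\mathbb E_qf=0$, then $\theta q(0)\le\pi(0)$ gives

$$\mathbb E_\pi(Kf)^2=\theta\sum_{a\ne0}q(a)f(a)^2+\frac{(\theta q(0)f(0))^2}{\pi(0)}\le\theta\,\mathbb E_qf^2.\tag{7}$$

Take $x^*$ from Lemma 5, and let $g$ be obtained by applying $K$ to $x^*$ in each variable $z_t$. Then $g$ is nonanticipative, its coordinates lie in $[0,M]$, and

$$Ag(z)=b+Hz,\qquad \mathbb E_\pi[c^\top g]=V(\{q\}).$$

Decompose $x^*$ under $q$ and $g$ under $\pi$ as in Lemma 6. By uniqueness, $g_I$ is the image of $x_I^*$. The norm of a tensor product of operators between Hilbert spaces is the product of their norms. Thus (7) gives, for each coordinate $i$,

$$\mathbb E_\pi(g_I^{(i)})^2\le\theta^{|I|}\,\mathbb E_q(x_I^{*(i)})^2.$$

Put $X^\circ=\sum_{|I|\le k}g_I$. Truncation preserves nonanticipativity and the mean. It also preserves the equality constraints, since $b+Hz$ has no components with $|I|>1$. Because $g\ge0$, orthogonality yields

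$$\mathbb E_\pi\big(X^{\circ(i)}\big)^-\le\big(\mathbb E_\pi(g^{(i)}-X^{\circ(i)})^2\big)^{1/2}\le\theta^{k/2}M.$$

Hence $\mathbb E_\pi\Psi(X^\circ)\le V(\{q\})+LNM\theta^{k/2}\le V(\{q\})+\eta$.

It remains to bound the coefficients. The formula in Lemma 6 gives $\|g_I\|_\infty\le2^{|I|}M$. There are at most $T^k$ sets with $|I|\le k$, so $\|X^\circ\|_\infty\le(2T)^kM$. By Möbius inversion, each coefficient in (5) is a signed sum of at most $2^k$ values of $X^\circ$. It therefore lies in $[-C,C]$. □

**Lemma 8** *With probability at least $1-\omega$, every rule $Y$ of degree $k$ with coefficients in $[-dC,dC]$ satisfies*
$$|\hat{\mathbb E}\,\Psi(Y)-\mathbb E_\pi\Psi(Y)|\le\eta.\tag{8}$$

*Proof* The value $\Psi(Y(z))$ lies in $[-G,G]$ and is $G$-Lipschitz in the coefficients for the maximum norm. The cube of coefficients has an $\eta/(4G)$-net with at most $(1+8dCG/\eta)^{Nd}$ points. By Hoeffding's inequality, the error at a given point of the net exceeds $\eta/2$ with probability at most $2\exp(-n_s\eta^2/(8G^2))$. A union bound and the Lipschitz property give (8). □

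For the rule $X$ computed by the algorithm, define

$$F_t(w_2,\dots,w_t)=\mathbb E_\pi\Psi\big(X(w_2,\dots,w_t,z_{t+1},\dots,z_T)\big).$$

In particular, $F_1=\mathbb E_\pi\Psi(X)$ and $F_T=\Psi(X(w_2,\dots,w_T))$.

**Lemma 9** *Suppose that the event of Lemma 8 occurs. Fix $t\ge2$ and $w_2,\dots,w_{t-1}$, and let $w_t(\xi)$ be the choice of the online step when $\xi_t=\xi$. Then, for every $P\in\mathcal P$,*
$$\mathbb E_PF_t\big(w_2,\dots,w_{t-1},w_t(\xi)\big)\le F_{t-1}(w_2,\dots,w_{t-1})+3\eta .$$

*Proof* We suppress the fixed arguments. The rule $X$ is affine in its $t$th argument $w$, so $F_t(w)$ is convex and piecewise linear. It is also $G$-Lipschitz for the $\ell_1$ norm. Define

$$\phi(\xi)=\min\{F_t(w):w\in\Delta(\xi)\},\qquad\xi\in\operatorname{conv}Z.$$

This function is convex and piecewise linear, so it extends to a convex function on $\mathbb R^m$. Moreover, $\phi(a)\le F_t(\delta_a)$ for $a\in Z$. Since $P\le_{cx}\pi$,

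$$\mathbb E_P\phi\le\mathbb E_\pi\phi\le\sum_{a\in Z}\pi(a)F_t(\delta_a)=F_{t-1}.\tag{9}$$

Substituting distributions for some arguments of $X$ produces a rule of degree $k$ with coefficients in $[-dC,dC]$. By (8), the objective of the online step is therefore within $\eta$ of $F_t$. Restricting $\Delta(\xi)$ to $W(\xi)$ costs at most another $\eta$. Thus $F_t(w_t(\xi))\le\phi(\xi)+3\eta$, and (9) proves the lemma. □

These lemmas combine to give the first half of the classification.

**Theorem 10** *Let $\mathcal P$ be centered, and suppose that a member of $\mathcal P'$ strictly dominates $\mathcal P$. On every instance satisfying Assumption 1, Algorithm 1 returns a policy $\hat x$ and a number $U$ such that, with probability at least $1-\omega$,*
$$J_{\mathcal P}(\hat x)\le U\le V(\mathcal P')+\epsilon.$$
*The offline step and each online step take time $(\kappa/\epsilon)^{O(\log T)}$, multiplied by a polynomial in the bit length of the input and $\ln(2/\omega)$.*

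*Proof* By Lemma 7 the offline program is feasible, and its feasible set is compact. Suppose that the event of Lemma 8 occurs. Take any process whose conditional distributions belong to $\mathcal P$. Using (4), then Lemma 9 at each stage, and finally (8), we obtain

$$\mathbb E[c^\top\hat x]\le\mathbb E[F_T]\le F_1+3(T-1)\eta\le\hat U+3T\eta=U.$$

On the other hand, Lemmas 7 and 8 give $\hat U\le\hat{\mathbb E}\,\Psi(X^\circ)\le V(\{q\})+2\eta$. By Lemma 4,

$$U\le V(\mathcal P')+(3T+2)\eta\le V(\mathcal P')+\epsilon.$$

Finally, $k=O(\log(\kappa/\epsilon))$. Hence $d$, $C$, $G$, $|W(\xi)|$ and $n_s/\ln(2/\omega)$ are all at most $(\kappa/\epsilon)^{O(\log T)}$. The offline step is a linear program of size polynomial in these quantities, and each online step enumerates $W(\xi_t)$. □

**Remarks.**

(i) The number $U$ is a statistical upper bound for the robust problem. It is obtained by sampling from one fixed distribution, and it holds simultaneously for all admissible processes.

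(ii) The inequality $J\le U$ remains valid if the nodes carry different ambiguity sets, provided that they are all contained in $\mathcal P$.

## 4 Hardness in the Absence of a Dominating Distribution

In this section we suppose that no member of $\mathcal P'$ dominates $\mathcal P$. Let $\Omega$ and $\Omega'$ be the two supports, and write $[J]=\{1,\dots,J\}$. We first turn the supposition into a finite family of test functions.

**Lemma 11** *There are $P_1,\dots,P_J\in\mathcal P$, functions $f_1,\dots,f_J$, and rational numbers $\alpha\ge0$ and $g>0$ with the following properties. Each $f_j$ is a maximum of finitely many rational affine functions and takes values in $[0,1]$ on $\Omega\cup\Omega'$. With $\bar f=J^{-1}\sum_jf_j$,*
$$\frac1J\sum_{j=1}^J\mathbb E_{P_j}f_j\ge\alpha+4g,\qquad\max_{q\in\mathcal P'}\mathbb E_q\bar f\le\alpha.\tag{10}$$

*Proof* For each $q\in\mathcal P'$ there are $P\in\mathcal P$ and a convex $f$ with $\mathbb E_Pf>\mathbb E_qf$. Replace $f$ by the maximum of supporting affine functions at the points of $\Omega\cup\Omega'$, and perturb their coefficients to rational values. The strict inequality persists, and it holds in a neighborhood of $q$. By compactness, finitely many such pairs satisfy

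$$\min_{q\in\mathcal P'}\max_j\big(\mathbb E_{P_j}f_j-\mathbb E_qf_j\big)>0.$$

Since $\mathcal P'$ is convex, the minimax theorem gives nonnegative weights for which the weighted sum of these differences has a positive minimum over $\mathcal P'$. By continuity the weights may be taken rational. Absorb them into the $f_j$. Then add constants and multiply by a common positive factor to bring the values on $\Omega\cup\Omega'$ into $[0,1]$. A positive gap remains, and $\alpha$ and $g$ can be chosen within it. □

Thus an adversary in $\mathcal P$ who knows which test will be applied does better than any adversary in $\mathcal P'$ who faces the average test. We construct a program in which the tests can be anticipated only by solving an NP-hard problem.

A *label cover instance* consists of a bipartite graph with edge set $E$ and no isolated vertices, together with a map $\varphi_e:[\ell]\to[\ell]$ for each edge. A labeling $\sigma$ of the vertices satisfies the edge $e=(u,v)$ if $\varphi_e(\sigma(u))=\sigma(v)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

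**Proposition 12** *([25]) For every $\tau>0$ there are an integer $\ell$ and a polynomial-time reduction that maps a 3SAT formula of size $s$ to a label cover instance with $|E|\le s^{1+o(1)}$. The value is $1$ if the formula is satisfiable, and at most $\tau$ otherwise.*

Put $\tau=g^2/J$ and $\beta=\lceil3/g\rceil$, and take an instance from Proposition 12. We introduce one random stage for each pair $(e,h)$, where $e\in E$ and $h:[\ell]\to[J]$ is an arbitrary map. There are $n=|E|J^\ell=O(|E|)$ such stages. By taking a constant number of disjoint copies of the instance, we may assume that $\beta/\sqrt n\le g$.

Let $u(e)$ be the left endpoint of $e$. For each left vertex $u$ and label $i$, define

$$S_{ui}(\xi)=\frac1n\sum_{e:\,u(e)=u}\ \sum_hf_{h(i)}(\xi_{e,h}).$$

Let $\Phi(S)$ be the maximum of $\sum_{u,i}y_{ui}S_{ui}$ over all nonnegative $(y,y')$ with

$$\sum_iy_{ui}\le1,\qquad\sum_{i'}y'_{vi'}\le1,\qquad y_{ui}\le y'_{v,\varphi_e(i)}\quad(e=(u,v)\in E,\ i\in[\ell]).\tag{11}$$

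The function $\Phi$ is nondecreasing. On all paths with values in $\Omega\cup\Omega'$ we have $0\le\Phi(S(\xi))\le1$.

**Lemma 13** *(i) If the value is $1$, then $\mathbb E\,\Phi(S(\xi))\ge\alpha+4g$ for some process with independent stages and distributions in $\mathcal P$.*

*(ii) If the value is at most $\tau$, then $\mathbb E\big(\Phi(S(\xi))-\alpha-g\big)^+\le n^{-1/2}$ for every process whose conditional distributions belong to $\mathcal P'$.*

*Proof* (i) Let $\sigma$ satisfy all edges. Its indicator vectors satisfy (11). At stage $(e,h)$, use the distribution $P_j$ with $j=h(\sigma(u(e)))$. For each $e$, this index is uniform on $[J]$ as $h$ ranges over all maps. Hence

$$\mathbb E\,\Phi(S(\xi))\ge\sum_u\mathbb E\,S_{u,\sigma(u)}=\frac1J\sum_j\mathbb E_{P_j}f_j\ge\alpha+4g.$$

(ii) Take any $(y,y')$ satisfying (11), and put $m_u=\max_iy_{ui}$. Give each left vertex a label attaining this maximum. Give each right vertex $v$ a random label, equal to $i'$ with probability at least $y'_{vi'}$. By (11), the edge $e$ is satisfied with probability at least $m_{u(e)}$. Therefore

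$$\frac1{|E|}\sum_em_{u(e)}\le\tau.\tag{12}$$

Now let $Y_u(h,j)=\sum_{i:\,h(i)=j}y_{ui}$. For a uniformly random map $h$, its mean $\bar Y_u$ does not depend on $j$ and is at most $1/J$. Its variance is at most $J^{-1}\sum_iy_{ui}^2\le m_u/J$. Consequently, the average over $h$ of $\sum_j|Y_u(h,j)-\bar Y_u|$ is at most $\sqrt{Jm_u}$.

Since $0\le f_j\le1$, every path with values in $\Omega'$ satisfies

$$\sum_{u,i}y_{ui}S_{ui}(\xi)=\frac1n\sum_{e,h}\sum_jY_{u(e)}(h,j)f_j(\xi_{e,h})\le\frac1n\sum_{e,h}\bar f(\xi_{e,h})+\frac1{|E|}\sum_e\sqrt{Jm_{u(e)}}.$$

By (12) and concavity of the square root, the last term is at most $\sqrt{J\tau}=g$. The resulting bound does not involve $y$, so

$$\Phi(S(\xi))-\alpha-g\le\frac1n\sum_{e,h}\big(\bar f(\xi_{e,h})-\alpha\big).$$

By (10), the conditional mean of each $\bar f(\xi_{e,h})$ is at most $\alpha$. The right-hand side is therefore at most an average of $n$ martingale differences bounded by $1$. The expected absolute value of that average is at most $n^{-1/2}$. □

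**Lemma 14** *One can construct in polynomial time an instance of (1) that satisfies Assumption 1, with $T=n+2$, $\kappa\le T^{O(1)}$ and $c\ge0$, and that has the following property. It has a first-stage variable $s\ge0$ of unit cost, and for given $s$ the least cost on any path with values in $\Omega\cup\Omega'$ is*
$$s+\beta\big(\Phi(S(\xi))-s\big)^+.\tag{13}$$
*One nonanticipative choice of the other variables attains (13) on all these paths.*

*Proof* All variables are nonnegative, and each inequality below is made an equality by a surplus variable. Stage 1 has variables $s$ and $d_1$, with $d_1\ge1-s$. Set $S^1=0$.

The stages $t=2,\dots,T-1$ correspond to the pairs $(e,h)$. Stage $t$ has variables $d_t$ and $S^t_{ui}$, subject to $d_t\ge d_{t-1}$ and

$$S^t_{ui}\ge S^{t-1}_{ui}\quad(u\ne u(e)),\qquad S^t_{u(e),i}\ge S^{t-1}_{u(e),i}+\tfrac1n\,l(\xi_t)\quad\text{for each affine piece }l\text{ of }f_{h(i)}.$$

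Stage $T$ has variables $\mu_u$, $\mu'_v$, $\nu_{ei}$ and $o$, subject to

$$\mu_u+\sum_{e\ni u}\nu_{ei}\ge S^{T-1}_{ui},\qquad\mu'_v\ge\sum_{e\ni v}\ \sum_{i:\,\varphi_e(i)=i'}\nu_{ei},\qquad o\ge\sum_u\mu_u+\sum_v\mu'_v+d_{T-1}-1.\tag{14}$$

The objective is $s+\beta o$.

The first two groups in (14) are the constraints of the linear program dual to (11). Thus the least value of $\sum\mu_u+\sum\mu'_v$ is $\Phi(S^{T-1})$. As $\Phi$ is nondecreasing, it is optimal on every path to make $d_t$ and $S^t$ as small as possible. This gives $S^{T-1}=S(\xi)$ and $d_{T-1}=(1-s)^+$. Since $\Phi(S(\xi))\le1$, the resulting cost is (13).

Assumption 1(i) clearly holds with $\kappa\le T^{O(1)}$. For (ii), let $r$ be supported in stage $t$. Set $s$, $\nu$ and all variables of earlier stages to zero. Set the variables $d,S,\mu,\mu'$ of stages $t,\dots,T$ to $\|r\|_1$, and put $o=\sum\mu_u+\sum\mu'_v+\|r\|_1$. All inequalities then hold with right-hand side $r$. All variables, including the surpluses, are at most $T^{O(1)}\|r\|_1$.

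For (iii), let $x\ge0$ and $\Lambda=c^\top x+\|Ax\|_1$. Then $s,o\le\Lambda$, and each inequality, with its constant and noise terms removed, holds up to $\Lambda$. The third group in (14) bounds $\mu$, $\mu'$ and $d_{T-1}$. The second then bounds $\nu$, and the first bounds $S^{T-1}$. Going backward, each $d_{t-1}$ and $S^{t-1}_{ui}$ exceeds its successor by at most $\Lambda$. The equations finally bound the surpluses. All these bounds are at most $T^{O(1)}\Lambda$. □

We can now prove the second half of the classification. By the sparsification lemma [28], the exponential time hypothesis (ETH) implies that 3SAT formulas of size $s$ cannot be decided in time $2^{o(s)}$.

**Theorem 15** *Let $\mathcal P'$ be a relaxation of $\mathcal P$, and suppose that no member of $\mathcal P'$ dominates $\mathcal P$. There is a constant $\epsilon>0$ for which each of the following tasks is NP-hard on instances satisfying Assumption 1 with $\kappa\le T^{O(1)}$:*

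*(i) finding a number $U$ with $V(\mathcal P)\le U\le V(\mathcal P')+\epsilon$;*

*(ii) finding a first-stage decision that extends to a policy $x$ with $J_{\mathcal P}(x)\le V(\mathcal P')+\epsilon$.*

*Under ETH, neither task can be solved in time $\exp(O(T^{1-c}))$ for any $c>0$.*

*Proof* Use the instance of Lemma 14 with $\epsilon=g$. Note that (10) gives $\alpha+4g\le1$.

Suppose first that the formula is unsatisfiable. Taking $s=\alpha+g$ in (13) and using Lemma 13(ii), we get

$$V(\mathcal P')\le\alpha+g+\beta/\sqrt n\le\alpha+2g.$$

So every answer to (i) has $U\le\alpha+3g$. As costs are nonnegative, every answer to (ii) has $s\le\alpha+3g$.

Suppose next that the formula is satisfiable. By Lemma 13(i) and Jensen's inequality, a policy with first-stage variable $s$ has

$$J_{\mathcal P}\ge s+\beta(\alpha+4g-s)^+.$$

Hence $V(\mathcal P)\ge\alpha+4g$, and every answer to (i) has $U>\alpha+3g$. Also $V(\mathcal P')\le1$, by the choice $s=1$. If $s\le\alpha+3g$, then $J_{\mathcal P}\ge\beta g\ge3>V(\mathcal P')+\epsilon$. So every answer to (ii) has $s>\alpha+3g$.

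Comparing $U$ or $s$ with $\alpha+3g$ therefore decides satisfiability. Finally, $T=O(|E|)$ is at most the size of the formula raised to the power $1+o(1)$. A running time of $\exp(O(T^{1-c}))$ would thus contradict ETH. □

**Remarks.**

(i) The reduction is deterministic, so a randomized algorithm for either task gives a randomized algorithm for 3SAT.

(ii) The scenario tree has $\exp(O(T))$ nodes. Under ETH, when no dominating distribution exists, the worst-case dependence on $T$ is nearly that of a method which visits every node.

(iii) Theorems 10 and 15 leave out only the pairs in which $\mathcal P'$ contains dominating distributions, but no strictly dominating one. By Lemma 3(i), an arbitrarily small dilation of $\mathcal P'$ brings such a pair under Theorem 10.

## 5 The Threshold and Its Value under Moment Constraints

In this section, *hard* means that the conclusions of Theorem 15 hold, and *quasi-polynomial* means that those of Theorem 10 hold. For a centered ambiguity set, let $D_\lambda\mathcal P=\{D_\lambda P:P\in\mathcal P\}$ and define

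$$\rho(\mathcal P)=\inf\{\lambda\ge1:\ D_\lambda q\text{ dominates }\mathcal P\text{ for some }q\in\mathcal P\},$$

with $\inf\emptyset=\infty$. Passing from $\mathcal P$ to $D_\lambda\mathcal P$ is the same as multiplying every $H_t$ in (1) by $\lambda$.

**Theorem 16** *Let $\mathcal P$ be a centered ambiguity set and let $\lambda\ge1$ be rational. Then $D_\lambda\mathcal P$ is a relaxation of $\mathcal P$, and the following statements hold.*

*(i) $\mathrm{Approx}(\mathcal P,D_\lambda\mathcal P)$ is hard if $\lambda<\rho(\mathcal P)$ and quasi-polynomial if $\lambda>\rho(\mathcal P)$.*

*(ii) If all members of $\mathcal P$ have mean zero, then $\rho(\mathcal P)\le|\Omega|$.*

*(iii) Otherwise $\rho(\mathcal P)=\infty$, and $\mathrm{Approx}(\mathcal P,\mathcal P')$ is hard for every relaxation $\mathcal P'$.*

*Proof* Let $P_0\in\mathcal P$ have mean zero. For $P\in\mathcal P$, put $q=\lambda^{-1}P+(1-\lambda^{-1})P_0\in\mathcal P$. Lemma 3(i) and Jensen's inequality give $P\le_{cx}R_{1/\lambda}D_\lambda P\le_{cx}D_\lambda q$. Thus $D_\lambda\mathcal P$ is a relaxation.

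(i) If $\lambda<\rho(\mathcal P)$, Theorem 15 applies. If $\lambda>\rho(\mathcal P)$, then $D_{\lambda_0}q$ dominates $\mathcal P$ for some $q\in\mathcal P$ and $\lambda_0<\lambda$. By Lemma 3(i), $D_{\lambda_0}q\le_{cx}R_{\lambda_0/\lambda}D_\lambda q$. So $D_\lambda q$ strictly dominates $\mathcal P$, and Theorem 10 applies.

(ii) For each $a\in\Omega$, choose a member of $\mathcal P$ that maximizes the probability of $a$. Let $q$ be the average of these members. Then $P\le|\Omega|\,q$ pointwise for all $P\in\mathcal P$. Lemma 3(i) and (ii) give $P\le_{cx}D_{|\Omega|}q$.

(iii) No distribution dominates two distributions with different means. Apply Theorem 15. □

Part (iii) applies whenever $|\Omega|\ge2$ and $\mathcal P$ contains all distributions on $\Omega$ near a strictly positive one. This covers Wasserstein balls and the usual $\phi$-divergence balls of positive radius around a positive nominal distribution. It also covers the sets that define conditional value-at-risk at a nontrivial level. At the other extreme, $\rho(\mathcal P)=1$ if $\mathcal P$ has a greatest element in the convex order, as in [14, 15]. Every fixed dilation $\lambda>1$ is then quasi-polynomial.

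We turn to the sets used in [2, 3]. After centering at the estimated mean, they are

$$\mathcal P(\gamma_1,\gamma_2)=\big\{P\text{ on }\Omega:\ (\mathbb E_P\xi)^\top\Sigma^{-1}(\mathbb E_P\xi)\le\gamma_1,\ \ \mathbb E_P[\xi\xi^\top]\preceq\gamma_2\Sigma\big\}.$$

Suppose that $|\Omega|\ge2$, that $\gamma_2\ge1$, and that the Slater condition of [2] holds. That is, some strictly positive distribution has mean zero and covariance $\prec\Sigma$. Theorem 16 then shows that the threshold is infinite for every fixed $\gamma_1>0$, and at most $|\Omega|$ for $\gamma_1=0$.

Two families with $\gamma_1=0$ can be worked out exactly. The first describes two demands, each high or low, with uncertain correlation.

**Proposition 17** *Let $\Omega=\{-1,1\}^2$, $\Sigma=I$ and $1\le\gamma_2\le2$. Then $\rho(\mathcal P(0,\gamma_2))=\gamma_2$.*

*Proof* The members are $P(z)=(1+\zeta z_1z_2)/4$ with $|\zeta|\le\gamma_2-1$. Each is at most $\gamma_2$ times the uniform distribution, so Lemma 3 gives $\rho\le\gamma_2$.

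Conversely, the members with $\zeta=\pm(\gamma_2-1)$ satisfy $\mathbb E|\xi^{(1)}\pm\xi^{(2)}|=\gamma_2$, with matching signs. On $\Omega$ we have $|z_1+z_2|+|z_1-z_2|=2$. If $D_\lambda q$ dominates both members, adding the two inequalities gives $2\lambda\ge2\gamma_2$. □

In the second family the scenario tree is left unchanged, and only the variance bound is relaxed. The numbers $h_a$ below give a discrete form of Scarf's bound [29].

**Proposition 18** *Let $\Omega=\{-n,\dots,n\}$, $\Sigma=1$, $0<\gamma<1$ and $\gamma'\ge\gamma$. Define*
$$h_a=\max_{b\in[n]}\frac{(b-a)^+}{b(b+1)}\quad(a=0,1,2,\dots),\qquad\Gamma_n=1+4\sum_{a=1}^{n-1}h_a.$$
*Then $\mathrm{Approx}(\mathcal P(0,\gamma),\mathcal P(0,\gamma'))$ is hard if $\gamma'<\Gamma_n\gamma$ and quasi-polynomial if $\gamma'>\Gamma_n\gamma$.*

*Proof* For $z\in\Omega$ and $a\ge0$ we have $(z-a)^+\le h_az(z+1)$. Hence $\mathbb E_P(\xi-a)^+\le\gamma h_a$ for all $P\in\mathcal P(0,\gamma)$. Equality holds for the distribution with mass $\gamma/(b(b+1))$ at a maximizing $b$, mass $\gamma/(b+1)$ at $-1$, and the remaining mass at $0$. By symmetry, the same sharp bound holds for $(-\xi-a)^+$.

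On $\Omega$ we have the identity

$$z^2=z^++(-z)^++2\sum_{a=1}^{n-1}\big[(z-a)^++(-z-a)^+\big].\tag{15}$$

Since $h_0=1/2$, every distribution on $\Omega$ that dominates $\mathcal P(0,\gamma)$ has second moment at least $\Gamma_n\gamma$. If $\gamma'<\Gamma_n\gamma$, Theorem 15 applies.

For the converse, note that the sequence $h_a$ is convex and vanishes for $a\ge n$. Define

$$q^*(\pm a)=\gamma(h_{a-1}-2h_a+h_{a+1})\quad(a\in[n]),\qquad q^*(0)=1-2\gamma(h_0-h_1)>0.$$

This is a symmetric distribution with $\mathbb E_{q^*}(\pm\xi-a)^+=\gamma h_a$ for all integers $a\ge0$. On $\Omega$, every convex function is an affine function plus a nonnegative combination of these hinge functions. So $q^*$ dominates $\mathcal P(0,\gamma)$, and by (15) its second moment is $\Gamma_n\gamma$.

If $\gamma'>\Gamma_n\gamma$, choose $\theta<1$ with $\theta\ge\max\{1-q^*(0),\Gamma_n\gamma/\gamma'\}$. Then $q=(q^*-(1-\theta)\delta_0)/\theta$ belongs to $\mathcal P(0,\gamma')$, and $R_\theta q=q^*$. Theorem 10 applies. □

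For trees with three, five and seven branches, the thresholds are $\Gamma_1=1$, $\Gamma_2=5/3$ and $\Gamma_3=2$. On a five-branch tree, for example, it is NP-hard to certify a bound that is as good as the optimal value with the variance bound increased by 66%. With an increase of 67%, a bound and a policy can be found in randomized quasi-polynomial time.

## 6 Conclusion

We classified the approximability of time-consistent multistage distributionally robust linear programs with right-hand-side uncertainty, complete recourse, bounded level sets and a fixed, finitely supported ambiguity set. Apart from a boundary case, the answer depends on whether one distribution in the relaxed set dominates the entire original set in the convex order. This condition involves a single stage and none of the program data.

For the question raised in [2], the result delimits what any upper bound can achieve. When strict domination holds, a statistical upper bound can be computed from one sampling distribution, without going through the tree. When domination fails, no comparably efficient method exists unless 3SAT has randomized quasi-polynomial algorithms. The latter case includes every ambiguity set that leaves the mean undetermined.

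Several questions remain. We have not settled the complexity exactly at the threshold, and we do not know whether Algorithm 1 can be derandomized. Its running time makes it a complexity result rather than a practical method. The hardness theorem carries over to models with random matrices $B_t$, since they contain (1), but our algorithm does not cover them.

## References

1. Shapiro, A.: On a time consistency concept in risk averse multistage stochastic programming. Oper. Res. Lett. 37(3), 143–147 (2009)
2. Yu, H., Sun, J., Wang, Y.: A time-consistent Benders decomposition method for multistage distributionally robust stochastic optimization with a scenario tree structure. Comput. Optim. Appl. 79(1), 67–99 (2021)
3. Delage, E., Ye, Y.: Distributionally robust optimization under moment uncertainty with application to data-driven problems. Oper. Res. 58(3), 595–612 (2010)
4. Pereira, M.V., Pinto, L.M.: Multi-stage stochastic optimization applied to energy planning. Math. Program. 52, 359–375 (1991)
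5. Philpott, A., de Matos, V., Finardi, E.: On solving multistage stochastic programs with coherent risk measures. Oper. Res. 61(4), 957–970 (2013)
6. Georghiou, A., Tsoukalas, A., Wiesemann, W.: Robust dual dynamic programming. Oper. Res. 67(3), 813–830 (2019)
7. Guigues, V., Shapiro, A., Cheng, Y.: Risk-averse stochastic optimal control: an efficiently computable statistical upper bound. Oper. Res. Lett. 51(4), 393–400 (2023)
8. Lan, G.: Complexity of stochastic dual dynamic programming. Math. Program. 191, 717–754 (2022)
9. Zhang, S., Sun, X.A.: On distributionally robust multistage convex optimization: new algorithms and complexity analysis. arXiv:2010.06759 (2020)
10. Leclère, V.: SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713 (2026)
11. Barros, P., Guigues, V., Liang, J., Monteiro, R.D.C.: Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203 (2026)
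12. Bertsimas, D., Iancu, D.A., Parrilo, P.A.: Optimality of affine policies in multistage robust optimization. Math. Oper. Res. 35(2), 363–394 (2010)
13. Murthy, K., Padmanabhan, D.: Optimality of affine policies in distributionally robust constrained linear control. arXiv:2612.05120 (2026)
14. Madansky, A.: Bounds on the expectation of a convex function of a multivariate random variable. Ann. Math. Statist. 30(3), 743–746 (1959)
15. Ben-Tal, A., Hochman, E.: More bounds on the expectation of a convex function of a random variable. J. Appl. Probab. 9(4), 803–812 (1972)
16. Dyer, M., Stougie, L.: Computational complexity of stochastic programming problems. Math. Program. 106(3), 423–432 (2006)
17. Hanasusanto, G.A., Kuhn, D., Wiesemann, W.: A comment on "Computational complexity of stochastic programming problems". Math. Program. 159, 557–569 (2016)
18. Bertsimas, D., Doan, X.V., Natarajan, K., Teo, C.P.: Models for minimax stochastic linear optimization problems with risk aversion. Math. Oper. Res. 35(3), 580–602 (2010)
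19. Feige, U., Jain, K., Mahdian, M., Mirrokni, V.: Robust combinatorial optimization with exponential scenarios. In: Proc. IPCO, pp. 439–453 (2007)
20. Ben-Tal, A., Nemirovski, A.: On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. SIAM J. Optim. 12(3), 811–833 (2002)
21. Bampou, D., Kuhn, D.: Scenario-free stochastic programming with polynomial decision rules. In: Proc. IEEE Conference on Decision and Control and European Control Conference (2011)
22. Chen, X., Sim, M., Sun, P., Zhang, J.: A linear decision-based approximation approach to stochastic programming. Oper. Res. 56(2), 344–357 (2008)
23. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
24. Mossel, E.: Gaussian bounds for noise correlation of functions. Geom. Funct. Anal. 19, 1713–1756 (2010)
25. Moshkovitz, D., Raz, R.: Two-query PCP with subconstant error. J. ACM 57(5), Article 29 (2010)
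26. Feige, U.: A threshold of ln n for approximating set cover. J. ACM 45(4), 634–652 (1998)
27. Raghavendra, P.: Optimal algorithms and inapproximability results for every CSP? In: Proc. STOC, pp. 245–254 (2008)
28. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63(4), 512–530 (2001)
29. Scarf, H.: A min-max solution of an inventory problem. In: Studies in the Mathematical Theory of Inventory and Production, pp. 201–209. Stanford University Press (1958)
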